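# The Capacity Region of Key Pre-Distribution Within a Constant Factor, for End-to-End and One-Round Cooperative Encryption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ nodes stores a key of fixed length before it is known who will talk to whom. A passive eavesdropper hears every transmission and hacks up to $t$ nodes. We determine which rate vectors can then be carried secretly, up to a universal constant factor, for all $n$, all $t\le n-2$ and all traffic patterns. For end-to-end encryption the region is described by an explicit linear program, and replicated key symbols come within a constant factor of every coded or nonlinear scheme. A second program describes the region when each node may broadcast once to help the others. Its converse holds for arbitrary keys with one round, and for linear keys with any number of rounds. In these two settings, $w$ disjoint pairs can each communicate at rate $\Theta(\min\{1,(n-t+\sqrt w)/w\})$, compared with $\Theta(1/(t+\sqrt w))$ end to end. In particular, if hacked nodes keep following the protocol, rate $\Omega(1/\sqrt w)$ is possible even when all but two nodes are hacked. For nonlinear keys combined with multi-round cooperation we prove only a logarithmic converse.

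## I. Introduction

Zhou and El Gamal [1] asked how far the one-time pad extends to a network. Every node receives $l$ secret bits in advance, all transmissions are overheard, and the keys of $t$ unknown nodes are exposed. The rate of a channel is the length of its message divided by $l$. They studied the largest single rate and the largest sum rate, and found the achievable rate vectors for a *given* placement of replicated bits. The underlying design problem remained: which rate vectors can be supported when the keys may be chosen freely?

Most earlier results concern equal rates or a single session. Blom's coded keys [2] give any one channel rate $1/(t+1)$, and Blundo et al. [3] proved matching storage bounds. For $n=4$ and $t=1$ this exceeds the value $1/3$ in [1], so a general converse must account for coded keys. Beimel and Chor [4] studied interactive schemes for a limited number of equal-length keys. Sun [7] and Zhao and Sun [8] designed keys for one group selected afterwards. Csiszár and Narayan [5] allowed exposed terminals to help generate one key from a fixed source. For two simultaneous private keys among three terminals, Ye and Narayan [6] obtained inner and outer bounds. Bravyi et al. [9] studied a quantum problem of serving an unknown matching.

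Help from other nodes can change the answer greatly. Take $n=4$ and $t=2$, where end-to-end encryption is limited to rate $1/3$. Choose the four keys uniformly subject to $u_1+u_2+u_3+u_4=0$, as in Chaum's construction [10]. Node 1 broadcasts $x+u_1$, and nodes 3 and 4 broadcast their keys. Node 2 recovers $x$, and an eavesdropper holding $u_3$ and $u_4$ learns nothing. This gives rate 1, and it works for every $n$. However, a single channel has now used up the keys of the whole network.

We consider three questions: (i) what is the whole end-to-end capacity region? (ii) how much of the gain from cooperation survives when many channels are active? (iii) which key distributions are needed? We answer them within a constant factor, for the protocol classes defined below. Three schemes based on coloring the nodes suffice. The main work is the converse, which extracts a sequence of conditional entropies from an arbitrary scheme and turns its decrements into storage allocations for those three schemes.

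Section II defines the model and Section III states the results. Section IV gives the schemes. Section V discusses the limitations, and Section VI proves the converses.

## II. Definitions

The nodes are $1,\dots,n$, and a channel is a pair of nodes. We fix $0\le t\le n-2$ and write $h=n-t$ for the guaranteed number of unhacked nodes.

A *traffic* $r$ assigns a rate $r_e\ge0$ to each channel $e$ and designates one terminal as the sender. A channel is active if $r_e>0$. Write $r(P)=\sum_{e\in P}r_e$. The largest channel rate, the largest node rate and the network rate are
$$c(r)=\max_e r_e,\qquad d(r)=\max_v\sum_{e\ni v}r_e,\qquad R(r)=\sum_e r_e .$$

A *key distribution* is any joint distribution of $u_1,\dots,u_n$ in which each $u_v$ takes at most $2^l$ values. It is *linear* if each $u_v$ is a vector over a common finite field and $(u_1,\dots,u_n)$ is uniform on a subspace. Every fixed placement of replicated bits is linear, and so are Blom's keys.

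Channel $e$ has a uniform message $x_e$ of $(r_e-o(1))l$ bits, and node $v$ has private randomness $\omega_v$. The messages, the $\omega_v$ and the tuple of keys are mutually independent. The traffic is announced after the keys are distributed. The nodes then communicate in public, producing a transcript $y$. We distinguish three classes of protocols.

- **End-to-end.** Each channel runs its own two-party protocol, with any number of rounds. It uses only its own message, transcript and independent private randomness, and the keys of its two terminals. This includes the encryption schemes of [1].
- **One-round.** Each node broadcasts one function of its key, its private randomness and its outgoing messages. Receivers may use all the broadcasts.
- **Interactive.** The nodes broadcast in turn for finitely many rounds and may use everything heard so far. This includes relaying and network coding.

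Each receiver must decode with error probability $o(1)$ as $l\to\infty$. For a hacked set $T$, let $P_T$ be the set of channels with no terminal in $T$. Secrecy means that
$$I(x_{P_T};\,y,u_T,\omega_T,x_{P_T^c})=o(l)\qquad\text{whenever }|T|\le t. \tag{1}$$
Thus the unhacked messages are protected jointly, as they are by the independent pads of [1]. Hacked nodes follow the protocol.

The dealer does not know which node will play which role. We therefore call $r$ *achievable* if, along a sequence $l\to\infty$, one key distribution admits such a protocol for every relabeling of the nodes in $r$. For the symmetric distributions of [1], serving one labeling is equivalent to serving all of them.

The *storage cost* of $r$ is
$$\sigma(r)=\inf\{\alpha>0:\ r/\alpha\text{ is achievable}\},$$
and the capacity region is $\{r:\sigma(r)\le1\}$. We use three versions:

- $\sigma_{\rm end}$, for arbitrary keys and end-to-end protocols;
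- $\sigma_{\rm one}$, for arbitrary keys and one-round protocols;
- $\sigma_{\rm lin}$, for linear keys and arbitrary interactive protocols.

The symbol $\asymp$ means equality up to universal constant factors.

## III. Summary of Main Results

Define
$$N_0(r)=d(r)+\frac{R(r)}h,\qquad N_k(r)=k\,c(r)+d(r)+\frac{R(r)}k\quad(k=1,2,\dots).$$
Minimizing over all finite decompositions $r=\sum_k r^{(k)}$ into nonnegative parts, with the indicated indices, let
$$\|r\|_{\rm end}=\min\sum_{k\ge t+1}N_k(r^{(k)}),\qquad \|r\|_{\rm coop}=\min\sum_{k\ge0}N_k(r^{(k)}).$$
Both functions are convex, monotone and homogeneous. Indices above $n$ are unnecessary, because $R\le n^2c/2$ makes $N_k$ nondecreasing for $k\ge n$. Each function is therefore the value of a linear program of size polynomial in $n$.

**Theorem 1.** *For all $n$, all $t\le n-2$ and every traffic $r$,*
$$2^{-18}\|r\|_{\rm end}\le\sigma_{\rm end}(r)\le16\|r\|_{\rm end}.$$
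*The upper bound uses only independent symbols replicated among nodes, and has zero error and perfect secrecy.*

In the end-to-end model, coding the keys therefore gains at most a constant factor for any traffic. With cooperation, the restriction $k\ge t+1$ disappears.

**Theorem 2.** *For all $n$, all $t\le n-2$, every traffic $r$, and $\sigma\in\{\sigma_{\rm one},\sigma_{\rm lin}\}$,*
$$2^{-15}\|r\|_{\rm coop}\le\sigma(r)\le32\|r\|_{\rm coop}.$$
*The upper bound uses linear keys and one round, and has zero error and perfect secrecy.*

The programs have closed forms in two natural cases.

**Corollary 3.** *Let $\sigma\in\{\sigma_{\rm one},\sigma_{\rm lin}\}$.*

*(a) If $w\ge1$ channels are active, all at rate $\rho$, and they form a graph of maximum degree $\Delta$, then*
$$\sigma_{\rm end}(r)\asymp\rho\,(t+\Delta+\sqrt w),\qquad \sigma(r)\asymp\rho\Big(\Delta+\frac{w}{h+\sqrt w}\Big).$$

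*(b) If the active channels are disjoint and have rates $r_1\ge r_2\ge\cdots$, then*
$$\sigma_{\rm end}(r)\asymp(t+1)r_1+\sum_m\frac{r_m}{\sqrt m},\qquad \sigma(r)\asymp r_1+\sum_m\frac{r_m}{h+\sqrt m}.$$

For example, let all nodes be paired and use equal rates. The best end-to-end network rate is $\Theta(n/(t+\sqrt n))$, and the best one-round network rate is $\Theta(n-t+\sqrt n)$. At $t=n-2$ these are $\Theta(1)$ and $\Theta(\sqrt n)$.

Part (b) shows why equal-rate tests do not determine the region. Let $h=2$. For each $m$, carrying $m$ disjoint channels at rate $1/\sqrt m$ has one-round cost $O(1)$. The traffic with rates $1,1/\sqrt2,\dots,1/\sqrt w$ on $w\ge2$ disjoint channels has one-round cost $\Theta(\log w)$.

When both the keys and the protocol are unrestricted, we obtain a weaker converse.

**Theorem 4.** *Suppose $w\ge2h$ disjoint channels at rate $\rho$ are achievable with arbitrary keys and interactive protocols. Then $\rho\le4/\lfloor\log_2(w/h)\rfloor$.*

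Together with Corollary 3, this shows that even in the unrestricted model, a rate bounded away from zero is possible exactly when $w=O(n-t)$.

## IV. Network Schemes

This section proves the upper bounds in Theorems 1 and 2. The ingredients are random key placement [1], [11], zero-sum keys [10], two-hop routing [12] and coset coding [13].

### A. Key Pre-Distribution

Fix a number of colors $K$, a large integer $\nu$, and a field $\mathbb F_q$ of characteristic two with $q\ge K^{n+1}\nu$. For every coloring $\chi$ of the nodes and every unordered pair of colors $\{\gamma,\gamma'\}$, possibly equal, form the *group* $\chi^{-1}(\{\gamma,\gamma'\})$. Give each group $\nu$ independent pads, all of one of the following kinds.

- A *copy pad* is a uniform symbol stored by every member.
- A *parity pad* is a uniform vector $(z_v)$, indexed by the members, with $\sum_v z_v=0$. Member $v$ stores $z_v$.

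A node lies in $K$ groups per coloring, so $l=K^{n+1}\nu\log_2q$.

A *slot* carries one symbol $s$ from a sender $i$ to a receiver $j$, using pads that no other slot uses. For a hacked set avoiding $i$ and $j$, the slot is *safe* if the distribution of the eavesdropper's view of it does not depend on $s$. We use three kinds of slot.

*Copy slot.* The sender broadcasts $s$ plus a copy pad of the group $\{\chi(i),\chi(j)\}$. The slot is safe if the group contains no hacked node.

*Parity slot.* Take a parity pad $z$ of that group. The sender broadcasts $s+z_i$, and every member $v\ne i,j$ broadcasts $z_v$. The receiver adds $z_j$ to the sum of the broadcasts. The slot is always safe, since $z_i$ is uniform given $(z_v)_{v\ne i,j}$.

*Relay slot through color $\gamma$.* Take distinct parity pads $z'$ and $z''$ of the groups $\{\chi(i),\gamma\}$ and $\{\gamma,\chi(j)\}$. Extend them by zeros and use $z=z'+z''$ as in a parity slot.

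A relay slot is safe if some unhacked node $m$ has color $\gamma$. To see this, add $\lambda$ to $z'_i$ and $z''_m$, and subtract it from $z'_m$ and $z''_j$. This preserves the distribution of the pads, all hacked shares, and every $z_v$ with $v\ne i,j$, while shifting $z_i$ by $\lambda$. The cases $m=i$ and $m=j$ are included.

Suppose channel $e$ has $n_e\le q$ slots, of which at least $m_e$ are safe for every admissible hacked set avoiding its terminals. Let $G$ be an $m_e\times n_e$ Vandermonde matrix. The sender transmits a uniform solution $\mathbf s$ of $G\mathbf s=x_e$. Any $m_e$ columns of $G$ are independent, so the unsafe coordinates of $\mathbf s$ are independent of $x_e$. Different channels use independent pads and randomness. Hence (1) holds with zero leakage.

### B. Achievable Rates

Fix a nonzero traffic $r$ with parameters $c,d,R$. Expectations are over a uniform coloring. Rounding the slot counts down costs $O(1/\nu)$ in rate, and we let $\nu\to\infty$. By Cauchy–Schwarz,
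$$\mathbb E[\xi/\Lambda]\ge(\mathbb E\xi)^2/\mathbb E\Lambda\qquad(0\le\xi\le1,\ \Lambda>0). \tag{2}$$

For an active channel $e$, let $\Lambda_e$ be the total rate of the channels with the same color pair as $e$, including $e$. Give $e$ the fraction $r_e/\Lambda_e$ of that group's pads. An adjacent channel has the same color pair with probability $1/K$, and a disjoint channel with probability at most $2/K^2$. Thus
$$K\,\mathbb E\Lambda_e\le Kc+2d+2R/K. \tag{3}$$
If $\xi$ indicates that these slots are safe, the rate of safe slots for $e$ is $(r_e/K)\,\mathbb E[\xi/\Lambda_e]$.

**Parity scheme.** Take $K=k$ and use parity slots. Then $\xi=1$, and (2) and (3) give every channel rate at least $r_e/(2N_k(r))$.

**Copy scheme.** For $k\ge t+1$, take $K=4k$ and use copy slots. Every admissible hacked set avoiding $e$ has $\mathbb E\xi\ge1-2t/K\ge1/2$. The right side of (3) is at most $4N_k(r)$. Every channel therefore obtains rate at least $r_e/(16N_k(r))$.

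**Relay scheme.** Take $K=h$. Let $L_\gamma=\sum_{v:\chi(v)=\gamma}\sum_{e\ni v}r_e$. For $e=\{i,j\}$, now put $\Lambda_e=2(L_{\chi(i)}+L_{\chi(j)})$, and give $e$ a total of $\nu r_e/\Lambda_e$ relay slots through each color.

Terminals of color $\gamma$ use at most $\nu/2$ pads of the group $\{\gamma,\gamma'\}$, and so do terminals of color $\gamma'$. The allocation is therefore feasible. Since $\mathbb EL_{\chi(i)}\le d+2R/h$, we have $\mathbb E\Lambda_e\le8N_0(r)$.

Let $\xi$ be the fraction of colors containing an unhacked node. Then $\mathbb E\xi\ge1-(1-1/h)^h>1/2$. The rate of safe slots for $e$ is at least $r_e\mathbb E[\xi/\Lambda_e]\ge r_e/(32N_0(r))$.

### C. Hybrid Schemes

Given $r=\sum_kr^{(k)}$, run independent schemes for the parts over a common field, dividing the storage in proportion to their costs. Copy schemes give the upper bound of Theorem 1. Parity schemes and the relay scheme give that of Theorem 2.

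The keys of each component do not depend on the traffic, and $N_{k'}\le2N_k$ for $1\le k\le k'\le2k$. The dealer may therefore divide the storage equally among the admissible powers of two up to $2n$, adding the relay scheme in the cooperative case. This single key distribution achieves the entire corresponding region within a factor $O(\log n)$.

## V. Discussions

### A. The Constants

The constants in the general converses are large, and we have not optimized them. Particular cases are much tighter.

Take $t=n-2$ and $w$ disjoint channels at rate $\rho$, with $2w+\sqrt{2w}\le n$. There are no adjacent channels, so the term $2d$ in (3) can be dropped. The parity scheme with $K=\lceil\sqrt{2w}\rceil$ then achieves $\rho=1/(2\sqrt{2w}+1)$. The remark in Section VI-C shows that every one-round scheme has $\rho\le2/\sqrt{2w}$. The ratio tends to four.

### B. What Cooperation Requires

In our cooperative schemes each node broadcasts at most $l$ bits. No transmission depends on another, so a hacked node cannot harm secrecy by lying. It can prevent correct delivery, which we do not address. The constructions use all colorings and so require very long keys.

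### C. Further Questions

1. Does the converse of Theorem 2 hold for nonlinear keys with interactive protocols? Theorem 4 leaves a large gap.
2. What are the exact regions, or even the leading constant of the $1/\sqrt w$ law?

## VI. Proofs of Main Results

### A. Common Steps

We use the standard inequality
$$H(x\mid W)\le I(\alpha;\beta\mid W)+H(x\mid\alpha,W)+H(x\mid\beta,W) \tag{4}$$
and the two-party bound of [14], [15].

**Lemma 5.** *Suppose each transmission in $y$ is a function of the earlier ones and of either $(\alpha,Z)$ or $(\beta,Z)$. If $H(x\mid\alpha,y,Z)$ and $H(x\mid\beta,y,Z)$ are $o(l)$, then*
$$H(x\mid y,Z)\le I(\alpha;\beta\mid Z)+o(l).$$

*Proof.* By the chain rule, conditioning on one more transmission cannot increase the conditional mutual information of $\alpha$ and $\beta$. Apply (4) with $W=(y,Z)$. ∎

Separate one node from all the others. Fano's inequality and Lemma 5 show that every achievable traffic satisfies
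$$d(r)\le1,\qquad\text{and hence}\qquad R(r)\le n/2. \tag{5}$$

By homogeneity, it suffices to prove that achievable traffics have $\|r\|_{\rm end}\le2^{18}$ or $\|r\|_{\rm coop}\le2^{15}$, as appropriate. For $n<16$, both quantities are at most $N_n(r)<17$. Assume $n\ge16$.

**Reduction to a traffic with idle nodes.** Choose a uniform set $D$ of $\lceil n/2\rceil$ nodes. Put every other node in $A$ or $B$ by a fair coin. Let $E$ be the set of active channels with sender in $A$ and receiver in $B$, and let $r'$ be the restriction of $r$ to $E$. Each active channel is kept with the same probability
$$\frac14\cdot\frac{\lfloor n/2\rfloor(\lfloor n/2\rfloor-1)}{n(n-1)}\ge\frac1{20}.$$
By convexity, for either function,
$$\|r\|\le20\max_{A,B,D}\|r'\|. \tag{6}$$

Fix $A,B,D$. In the end-to-end case, delete the protocols of the other channels. Otherwise, treat their messages as private randomness of their senders. From now on $x=x_E$.

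A *star* $Q\subseteq E$ is a nonempty set of channels with a common terminal. Let $A_Q$ be its senders and $B_Q$ its receivers. One of these sets has one element and the other has $|Q|$. Condition (1) gives
$$I(x_Q;y,u_T\mid x_{E\setminus Q})=o(l) \tag{7}$$
whenever $|T|\le t$ and $T$ avoids $A_Q\cup B_Q$.

Throughout, $\mathcal Q$ is a family of edge-disjoint stars with union $P$. By the chain rule and independence of the messages, every random variable $W$ satisfies
$$I(x_P;W\mid x_{E\setminus P})\le\sum_{Q\in\mathcal Q}I(x_Q;W\mid x_{E\setminus Q}). \tag{8}$$

**Profiles.** Assign the labels $1,\dots,n$ to the physical nodes by a uniform permutation. Write $u_v$ for the key of the node labeled $v$, and use the protocol for that labeling. Brackets $\langle\cdot\rangle$ denote a quantity divided by $l$ and averaged over the permutation and over any random ordering of $D$ introduced below.

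A *profile* is a nonnegative, nonincreasing, eventually constant sequence $b_0,b_1,\dots$. Finite sequences are extended by repeating their last term. For example,
$$\eta_m=\langle H(u_v\mid u_Z)\rangle,\qquad |Z|=m,\ v\notin Z,$$
depends only on $m$ and is a profile bounded by 1. We pass to a subsequence of $l$ along which all profiles converge. Define
$$J_b(s)=\sum_{m=0}^{s-1}(b_m-b_{m+s}),\qquad \Phi_b(s,\mathcal Q)=\sum_{Q\in\mathcal Q}(b_s-b_{s+|Q|}).$$

Averaging over the size of a conditioning set is familiar from the pinning arguments of [16], [17]. Here we need to keep track of all sizes at once. The following lemma does this, and is proved in Section VI-F.

**Lemma 6.** *Let $r'$ be a traffic on $E$ with $d(r')\le1$. Let $\tau\ge0$, let $1\le k_0\le\lfloor n/8\rfloor+1$ be an integer, and let $b$ be a profile with $b_0\le3$. Suppose that, for every $\mathcal Q$ and every integer $0\le s\le n/8$,*
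$$r'(P)\le\tau+\mathbf 1[s\ge k_0]\,J_b(s)+\Phi_b(s,\mathcal Q). \tag{9}$$
*Then $r'=r^{(0)}+\sum_kr^{(k)}$, with nonnegative parts and $k\in\{k_0,2k_0,4k_0,\dots\}$, where*
$$R(r^{(0)})\le\tau,\qquad\sum_{k\ge k_0}N_k(r^{(k)})\le1428.$$

### B. Proof of Theorem 1

Let $S\subseteq D$ have size $s$. The transcript $y_Q$ of a star is a two-party conversation between $A_Q$ and $B_Q$. Lemma 5 gives
$$H(x_Q\mid y_Q,u_S)\le I(u_{A_Q};u_{B_Q}\mid u_S)+o(l).$$
The normalized average of this mutual information is $\eta_s-\eta_{s+|Q|}$. Summing over the stars,
$$\langle H(x_P\mid y,u_S)\rangle\le\Phi_\eta(s,\mathcal Q)+o(1). \tag{10}$$
If $s\le t$, then $S$ may be hacked, so secrecy gives
$$r'(P)\le\Phi_\eta(s,\mathcal Q). \tag{11}$$

For general $s\le n/8$, order $D$ uniformly as $v_1,v_2,\dots$. Let $S_1$ be the first $s$ nodes and $S_2$ the next $s$. Put
$$g_m=\langle H(u_{v_{m+1}}\mid y,u_{v_1},\dots,u_{v_m})\rangle.$$
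This is a profile bounded by 1, because the ordering is uniform and conditioning reduces entropy. The chain rule gives $\langle I(u_{S_1};u_{S_2}\mid y)\rangle=J_g(s)$.

Secrecy gives $H(x_P\mid y)=l\,r'(P)-o(l)$. Apply (4) with $W=y$, $\alpha=u_{S_1}$ and $\beta=u_{S_2}$, and use (10) twice. This yields
$$r'(P)\le J_g(s)+2\Phi_\eta(s,\mathcal Q). \tag{12}$$

By (11) and (12), condition (9) holds with $b=2\eta+g$, $\tau=0$ and $k_0=\min\{t,\lfloor n/8\rfloor\}+1$. Since $8k_0\ge t+1$ and $N_{8k}\le8N_k$, Lemma 6 gives $\|r'\|_{\rm end}\le8\cdot1428$. By (6),
$$\|r\|_{\rm end}\le20\cdot8\cdot1428<2^{18}.\qquad∎$$

### C. Proof of Theorem 2

If $h>n/4$, then (5) gives $\|r\|_{\rm coop}\le N_0(r)\le3$. Assume $h\le n/4$.

Fix $S_0\subseteq D$ of size $h-2$, and order $D\setminus S_0$ uniformly as $v_1,\dots,v_f$. For $s\le n/8$, let $S_1$ be the first $s$ of these nodes and $S_2$ the next $s$. There are enough nodes because $h-2+2s\le n/2$.

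In both cases below we prove (9) with $\tau=h$ and $k_0=1$. The part $r^{(0)}$ in Lemma 6 then has $N_0(r^{(0)})\le2$, and (6) gives
$$\|r\|_{\rm coop}\le20\cdot1430<2^{15}.$$

**Case 1: arbitrary keys and one round.** Put $a_m=1-\eta_{t+1-m}$ for $0\le m\le t+1$. This is a profile bounded by 1. Let $y_A$ denote the broadcasts of $A$.

We first bound what the nodes outside $A$ can learn when some of their keys are withheld. Let $S$ be $S_0\cup S_1$ or $S_0\cup S_2$. For a star $Q$, let $T$ be the complement of $A_Q\cup B_Q\cup S$. Then $|T|=t+1-s-|Q|\le t$ and $(A\cup S)^c\subseteq T\cup B_Q$. By (7),
$$\begin{aligned}
I(x_Q;y_A,u_{(A\cup S)^c}\mid x_{E\setminus Q})
&\le I(x_Q;u_{B_Q}\mid y_A,u_T,x_{E\setminus Q})+o(l)\\
&\le I(x,y_A;u_{B_Q}\mid u_T)+o(l)\\
&\le I(u_{A_Q};u_{B_Q}\mid u_T)+o(l).
\end{aligned}$$
The last step uses the one-round assumption: $y_A$ is a function of $(u_{A_Q},u_T,x,\omega_A)$, and $(x,\omega_A)$ is independent of the keys.

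The final mutual information has normalized average $\eta_{|T|}-\eta_{|T|+|Q|}=a_s-a_{s+|Q|}$. By (8),
$$\langle I(x_P;y_A,u_{(A\cup S)^c},x_{E\setminus P})\rangle\le\Phi_a(s,\mathcal Q)+o(1). \tag{13}$$

On the other hand, $H(x\mid y_A,u_{A^c})=o(l)$. Indeed, adding the independent variable $\omega_{A^c}$ determines all remaining broadcasts and all the receivers' outputs. Put
$$Y=(y_A,\ x_{E\setminus P},\ u_{(A\cup S_0\cup S_1\cup S_2)^c}).$$
Since $H(u_{S_0})\le hl$,
$$\begin{aligned}
l\,r'(P)-o(l)&\le hl+I(x_P;Y,u_{S_1},u_{S_2})\\
&\le hl+I(x_P;Y,u_{S_1})+I(x_P;Y,u_{S_2})+I(u_{S_1};u_{S_2}\mid Y,x_P).
\end{aligned}\tag{14}$$
The second line uses $I(x_P;u_{S_2}\mid Y,u_{S_1})\le I(x_P,u_{S_1};u_{S_2}\mid Y)$ and the chain rule.

The two middle terms of (14) are bounded by (13). For the last term, define
$$g_m=1-\langle H(u_{v_{m+1}}\mid y_A,x,u_B,u_{v_{m+2}},\dots,u_{v_f})\rangle.$$
This is a profile bounded by 1, and it depends on neither $P$ nor $s$. By the chain rule and uniformity of the ordering,
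$$\langle H(u_{S_2}\mid Y,x_P)\rangle=\sum_{m=s}^{2s-1}(1-g_m),\qquad
\langle H(u_{S_2}\mid Y,x_P,u_{S_1})\rangle=\sum_{m=0}^{s-1}(1-g_m).$$
Their difference is $J_g(s)$. Thus (9) holds with $b=2a+g$.

*Remark.* For the bound in Section V-A, let $A$ and $B$ be the senders and receivers of the $w$ channels, and let $D$ be the idle nodes. Here $S_0$ is empty. Restoring $u_S$ in (13) adds at most $sl$ bits, so $w\rho\le s+w(a_s-a_{s+1})$ for $s\le|D|$. Averaging over $0\le s<\lceil\sqrt{2w}\rceil$ gives $w\rho\le\sqrt{2w}$.

**Case 2: linear keys and any interactive protocol.** Let $u$ be uniform on a subspace $C\subseteq\bigoplus_vU_v$, where $U_v$ is the range of $u_v$. Measure dimensions in bits, so that $\dim U_v\le l$. Let $\varphi$ be the quotient map by $C$. For a set $Z$ of nodes, put $V_Z=\varphi(\bigoplus_{v\in Z}U_v)$.

Regard $u_A$ as a vector padded with zeros, and define
$$\Gamma_e=V_{\{i\}}\cap V_{\{j\}\cup S_0}\quad(e\text{ from }i\text{ to }j),\qquad
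\Gamma=\sum_{e\in P}\Gamma_e,\qquad W=\varphi(u_A)\bmod\Gamma .$$

For $e\in P$, let $T_e$ be the complement of $\{i,j\}\cup S_0$. It has size $t$. If $z\in C$ vanishes on $T_e$, then
$$\varphi(z_A)=\varphi(z_i)=-\varphi(z_{\{j\}\cup S_0})\in\Gamma_e.$$
Hence $W$ is a function of $u_{T_e}$, for every $e\in P$. Applying (7) and (8) to single channels gives
$$H(x_P\mid y,W)\ge l\,r'(P)-o(l).$$

The variable $\zeta=\varphi(u_A)=-\varphi(u_{A^c})$ is known on both sides of the cut $(A,A^c)$. Given $\zeta$, the keys are uniform on a product of two cosets, so $u_A$ and $u_{A^c}$ are independent. Therefore
$$I(u_A;u_{A^c}\mid W)=H(\zeta\mid W)\le\dim\Gamma.$$
Lemma 5, with parties $A$ and $A^c$ and with $Z=W$, now gives
$$l\,r'(P)\le\dim\Gamma+o(l). \tag{15}$$

Write $S=S_0\cup S_1$ and $S'=S_0\cup S_2$. Mapping $\Gamma$ into the two quotients by $V_S$ and $V_{S'}$ gives
$$\dim\Gamma\le\dim(V_S\cap V_{S'})+\dim\frac{\Gamma+V_S}{V_S}+\dim\frac{\Gamma+V_{S'}}{V_{S'}}. \tag{16}$$
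In this case define
$$a_m=\langle\dim V_{Z\cup\{v\}}-\dim V_Z\rangle,\qquad |Z|=h-2+m,\ v\notin Z.$$
By submodularity of dimension, this is a profile bounded by 1. The first term on the right of (16) has normalized average
$$\langle\dim V_{S_0}\rangle+J_a(s)\le h+J_a(s).$$

For a star $Q$, the image of $\sum_{e\in Q}\Gamma_e$ modulo $V_S$ lies in the images of both $V_{A_Q}$ and $V_{B_Q}$. The intersection of those two images has normalized average dimension $a_s-a_{s+|Q|}$. The same holds for $S'$. Each of the other two terms in (16) therefore has normalized average at most $\Phi_a(s,\mathcal Q)$.

By (15), condition (9) holds with $b=2a$. ∎

### D. Proof of Corollary 3

For any traffic, let $r_{(m)}$ be its $m$th largest rate. Splitting the sum at $m=k^2$ gives, for $k\ge1$,
$$\sum_m\frac{r_{(m)}}{\sqrt m}\le2k\,c(r)+\frac{R(r)}k\le2N_k(r).$$
Also $\sum_mr_{(m)}/(h+\sqrt m)\le N_0(r)$. These weighted sums are subadditive in $r$, as are $c$ and $d$. Hence
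$$\|r\|_{\rm end}\ge\max\Big\{(t+1)c,\ d,\ \frac12\sum_m\frac{r_{(m)}}{\sqrt m}\Big\},\qquad
\|r\|_{\rm coop}\ge\max\Big\{d,\ \frac12\sum_m\frac{r_{(m)}}{h+\sqrt m}\Big\}.$$
With Theorems 1 and 2, this gives all the lower bounds.

For the upper bounds in (a), use the single index $k=\max\{t+1,\lceil\sqrt w\rceil\}$ end to end. With cooperation, use the better of $k=0$ and $k=\lceil\sqrt w\rceil$.

For (b), let $\kappa=t+1$ end to end and $\kappa=h$ with cooperation. In the first case, the $\kappa^2$ largest channels cost at most $3\kappa r_1$ at index $\kappa$. In the second, they cost at most $r_1+2\sum_{m\le h^2}r_m/(h+\sqrt m)$ at index 0.

For $k=2\kappa,4\kappa,\dots$, assign the ranks in $(k^2/4,k^2]$ to index $k$. This costs at most $3k\,r_{k^2/4+1}$. The range $(k^2/16,k^2/4]$ contains at least $3k^2/16$ ranks. Each has rate at least $r_{k^2/4+1}$ and weight at least $1/k$ in the relevant sum. These ranges are disjoint, so the remaining cost is at most 16 times that sum. ∎

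### E. Proof of Theorem 4

Use $a_m=1-\eta_{t+1-m}$, and let $\bar a_s$ be the mean of $a_0,\dots,a_{s-1}$. For $h\le s\le w/2$, take $s$ of the channels, with senders $A$ and receivers $B$. Choose $h-2$ further nodes $S_0$, and let $T$ be the remaining $t+2-2s$ nodes.

Apply Lemma 5 to the parties $A$ and $B\cup S_0$, with $Z$ consisting of the keys, randomness and outgoing messages of $T$. Secrecy and the chain rule give
$$s\rho\le h+\langle I(u_A;u_B\mid u_T)\rangle=h+J_a(s)=h+2s(\bar a_s-\bar a_{2s}).$$
Divide by $s$ and sum over $s=h,2h,\dots,2^{p-1}h$, where $p=\lfloor\log_2(w/h)\rfloor$. The terms $h/s$ sum to at most 2, and the others telescope to at most 2. Thus $p\rho\le4$. ∎

### F. Proof of Lemma 6

Write $r$ for $r'$. Add 4 to $b_m$ for $0\le m\le\lfloor n/8\rfloor$. This preserves (9). For $s>n/8$ we now have $s\ge k_0$ and $J_b(s)\ge n/2\ge R(r)$. So (9) holds for every $s\ge0$, with $b_0\le7$.

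Call $k_0,2k_0,4k_0,\dots$ the *scales*. The indices $j$ and $k$ below range over scales. The intervals $I_k=[k-k_0,\,2k-k_0)$ partition the nonnegative integers, and $I_k$ contains $k$ integers. Put
$$\delta_m=b_m-b_{m+1},\qquad\beta_k=\sum_{m\in I_k}\delta_m.$$
Only finitely many $\beta_k$ are nonzero, and $\sum_k\beta_k\le7$.

**Step 1: averaging within a scale.** We claim that for every $k$ and $\mathcal Q$,
$$r(P)\le\tau+2\cdot\mathbf 1[k>k_0]\sum_{j\le2k}j\beta_j+2\sum_{j\ge k}\frac{\beta_j}j\sum_{Q\in\mathcal Q}\min\{j,|Q|\}. \tag{17}$$

Average (9) over $s\in I_k$. If $k=k_0$, the term $J_b$ is absent. Otherwise, the coefficient of $\delta_m$ in $J_b(s)$ is at most $m+1$, and it vanishes for $m\ge2s-1$. For $m\in I_j$ it is therefore at most $2j$, and it is zero unless $j\le2k$. This gives the first sum.

In the average of $b_s-b_{s+|Q|}$, the coefficient of $\delta_m$ with $m\in I_j$ is zero for $j<k$ and is always at most $\min\{1,|Q|/k\}$. If $j\ge4k$, it is nonzero only when $|Q|>j-2k\ge j/2$. For every $j\ge k$ it is thus at most $2\min\{1,|Q|/j\}$. This proves (17).

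**Step 2: one star partition for all scales.** Call a set of channels *$j$-light* if it has at most $j^2$ edges and maximum degree at most $j$. Let $P\subseteq E$ be nonempty. For each $j$, choose any inclusion-maximal $j$-light subset $M_j\subseteq P$, and put $\mu_j=|M_j|$. We prove that
$$r(P)\le\tau+68\sum_j\frac{\beta_j\mu_j}j. \tag{18}$$

Call $j$ *full* if $\mu_j=j^2$. If $j$ is not full, let $Z_j$ be the set of nodes of degree $j$ in $M_j$. Then $|Z_j|\le2\mu_j/j$. By maximality, every edge of $P\setminus M_j$ meets $Z_j$.

Let $k$ be the least scale such that no scale $j\ge k$ is full. We apply (17) at this $k$.

Suppose $k>k_0$, so that $\kappa=k/2$ is full. For a scale $j\le2k=4\kappa$ that is not full, each edge of $M_\kappa$ either meets $Z_j$ or lies in $M_j$. Therefore
$$\kappa^2\le\kappa|Z_j|+\mu_j\le6\kappa\mu_j/j,$$
which gives $\mu_j\ge j^2/24$. This also holds for full $j$. The first sum in (17), with its factor 2, is consequently at most $48\sum_j\beta_j\mu_j/j$.

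To choose the stars, put $j_1=k$. Let $j_{p+1}$ be the least scale $j>j_p$ with $\mu_j/j\le\mu_{j_p}/(2j_p)$. It exists because $1\le\mu_j\le|P|$. The sets
$$Y_p=\bigcup_{p'\ge p}Z_{j_{p'}}$$
are nested and eventually empty. Summing a geometric series gives $|Y_p|\le4\mu_{j_p}/j_p$.

Assign each edge of $P$ to an endpoint lying in the largest number of sets $Y_p$. This partitions $P$ into a family $\mathcal Q$ of stars. An edge assigned to a node outside $Y_p$ has both endpoints outside $Y_p$, and so lies in $M_{j_p}$. For $j_p\le j<j_{p+1}$, it follows that
$$\sum_{Q\in\mathcal Q}\min\{j,|Q|\}\le j|Y_p|+\mu_{j_p}\le5j\,\frac{\mu_{j_p}}{j_p}\le10\mu_j.$$
The last term of (17) is thus at most $20\sum_j\beta_j\mu_j/j$. This proves (18).

**Step 3: the decomposition.** Let $\mathcal K\subseteq\mathbb R^E$ consist of the vectors that are coordinatewise at most some vector
$$z^{(0)}+\sum_k\frac{68\beta_k}k\,z^{(k)}. \tag{19}$$
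Here $0\le z^{(0)}\le r$, $R(z^{(0)})\le\tau$, and each $z^{(k)}$ is a convex combination of indicator vectors of $k$-light sets. The set $\mathcal K$ is closed, convex and downward closed.

Suppose $r\notin\mathcal K$. Then some $\lambda\ge0$ satisfies $\lambda\cdot r>\lambda\cdot z$ for every $z\in\mathcal K$. Order the edges by nonincreasing $\lambda_e$. For each $k$, build a $k$-light set greedily in this order, and let $z^{(k)}$ be its indicator. Fill $z^{(0)}\le r$ greedily in the same order, up to total mass $\tau$.

For every nonempty prefix $P$ of the order, each greedy set restricts to a maximal light subset of $P$. Also $z^{(0)}(P)=\min\{\tau,r(P)\}$. By (18), the vector $z$ in (19) satisfies $z(P)\ge r(P)$ for every prefix. Summation by parts gives $\lambda\cdot z\ge\lambda\cdot r$, a contradiction.

Hence $r\in\mathcal K$. Decrease the summands in (19), keeping them nonnegative, until they add up to $r$. Call the results $r^{(0)}$ and $r^{(k)}$. The indicator of a $k$-light set has $N_k\le3k$. By convexity and monotonicity,
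$$\sum_{k\ge k_0}N_k(r^{(k)})\le204\sum_k\beta_k\le1428,$$
and $R(r^{(0)})\le\tau$. ∎
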